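# Two-Layer Convolutional Autoencoders Provably Detect Unseen Anomalies at Asymptotically Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction-based anomaly detection (RBAD) flags an input when a model trained on normal data reconstructs it poorly. Chen & Liu (2026) analyzed RBAD for a two-layer convolutional autoencoder with max pooling and $d$ orthogonal features. Their main theorem keeps each kernel in the cone of its initial feature, and its proof assumes that every cone is occupied at initialization. At their width of $c_2d$ kernels, that event is exponentially unlikely.

We remove this assumption and follow training to a small reconstruction error. For every constant $c_2>1$, under a regularity condition on the feature frequencies, gradient descent from a small random initialization learns all $d$ features in polynomial time, with exactly one kernel per feature. No network with $c_2<1$ can reconstruct the normal data. For uniformly sampled auxiliary features, we also determine the exponent of the training time. The trained network has loss $o(1)$ on every normal image and detects a random non-semantic anomaly with probability $1-e^{-\Omega(d)}$.

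## 1 Introduction

Anomalies are rarely available during training, so many detectors are fitted to normal data alone. RBAD trains an autoencoder on normal images and thresholds its reconstruction loss. Chen & Liu (2026) proposed a feature learning model for this method. Their Theorem 1 states that, over a finite horizon, a kernel in the *cone set* of a feature remains there.

Cone invariance cannot account for all the features. At linear width, a constant fraction of the cones start empty (Proposition 3.1), and filling them by chance takes order $d\log d$ kernels. Nor does invariance bound the reconstruction loss. This leaves three questions.

- ($Q_1$) *Can a network of linear width learn the features whose cones start empty?*
- ($Q_2$) *How many kernels and how many iterations are needed?*
- ($Q_3$) *Does the trained loss separate normal data from anomalies?*

**Setup.** We keep the patch model, network, loss and gradient update of Chen & Liu. The auxiliary features may be dependent and unequally frequent, within the limits of Assumption 2.1. The initialization scale and the noise are inverse polynomial in $d$.

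**Theoretical Analysis.** Once a feature is learned, the other kernels that favored it stop growing along it. On images that lack this feature, max pooling directs those kernels to their next choices. We describe this process as a *race* between particles and prove that gradient descent follows it.

**Contribution Statement.**

1. We prove recovery of all features, in direction and norm, for every $c_2>1$, with no occupancy assumption (Theorem 1).
2. We show that the threshold $c_2=1$ is optimal. In the uniform model, we give matching upper and lower exponents for the training time (Theorem 2 and Corollary 3.1).
3. We prove a constant loss gap for non-semantic anomalies and identify which semantic anomalies are detected (Theorem 3).

Section 2 defines the model, Section 3 states the results, and Section 4 concludes. Related works are in Appendix A and proofs are in Appendix E.

## 2 Problem Setup

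An image $z=(x_1,\dots,x_P)$ consists of $P$ patches in $\mathbb R^d$. The features $v_1,\dots,v_d$ are an orthonormal basis, and all coordinates refer to this basis. Indices $1,2$ are *normal* and the others are *auxiliary*. A patch $x$ *contains* $v_k$ if $\|x-v_k\|\le\varepsilon$. The noise is otherwise arbitrary. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$.

### 2.1 Data Distribution

**Assumption 2.1 (Normal data model).** The patches of a normal image contain $P$ distinct features, whose index set $S$ includes $1$ and $2$. There are constants $0<b_-\le b_+<1$ with $b_+(1-b_-)<b_-$ such that
$$b_-\le \mathbf P[\,k\in S\mid S\cap A=\emptyset\,]\le b_+$$
for every set $A$ of at most $\log^2 d$ auxiliary indices and every auxiliary $k\notin A$.

The inequality on $b_\pm$ holds whenever $b_-\ge1/2$, and whenever $b_+$ is close to $b_-$. In the *uniform model*, the $P-2$ auxiliary features are sampled uniformly without replacement, and $P/d\to\beta\in(0,1)$. The conditional probability is then $(P-2)/(d-2-|A|)$, so both $b_\pm$ can be taken arbitrarily close to $\beta$.

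### 2.2 Network Structure

Fix $0<c_0\le1/4$ and $0\le\kappa\le c_0/2$, and let
$$\sigma(\xi)=\begin{cases}0,&\xi\le0,\\ \xi^2/(2c_0),&0<\xi\le c_0,\\ \xi-\kappa,&\xi>c_0,\end{cases}\qquad \sigma'(\xi)=\min\{\xi_+/c_0,1\}.$$
The activation of Chen & Liu has $\kappa=0$, and the continuous smoothed ReLU has $\kappa=c_0/2$. Let $\mu\in[1,1.07]$ solve $\mu(\mu-\kappa)=1$.

The network has kernels $w_1,\dots,w_C$. Kernel $j$ *selects* one patch maximizing $\sigma(\langle w_j,x_i\rangle)$, with ties broken arbitrarily. The residuals and the loss are
$$\Delta_i=x_i-\sum_{j\text{ selects }x_i}\sigma(\langle w_j,x_i\rangle)w_j,\qquad \ell(z;w)=\sum_i\|\Delta_i\|^2 .$$

### 2.3 Training Paradigm

Let $R_N$ be the average loss on $N$ independent normal images, and let $\hat{\mathbf E}$ denote averaging over these images. We initialize $w^0_{jk}=\sigma_0g_{jk}$ with independent standard Gaussians $g_{jk}$. Gradient descent on $R_N$ is
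$$w_j^{t+1}=w_j^t+2\eta_t\hat{\mathbf E}\,G_j,\qquad G_j=\sigma(\xi)\Delta+\sigma'(\xi)\langle\Delta,w^t_j\rangle x. \tag{1}$$
Here $x$ is the patch selected by $j$, $\Delta$ is its residual, and $\xi=\langle w_j^t,x\rangle$ (Chen & Liu, 2026, Proposition 3.1). We measure time by the *clock*
$$s_t=\frac{3\sigma_0}{c_0}\sum_{t'<t}\eta_{t'},\qquad\text{and we put}\qquad \alpha_\pm=\frac{\log(1/(1-b_\pm))}{c_2-1}.$$

**Assumption 2.2 (Parameters).** Fix constants $c_2>1$, $0<\alpha'<\alpha_-$, $\alpha>\alpha_+$ and $L\ge\max\{\alpha,2\}$. We take
$$C=\lceil c_2d\rceil,\qquad N\ge d^K,\qquad 0<\sigma_0\le d^{-K},\qquad\varepsilon\le d^{-K},\qquad 0<\eta_t\le\bar\eta .$$
The constant $K$ is sufficiently large and the constant $\bar\eta$ is sufficiently small. Both depend only on the constants fixed above.

## 3 Theoretical Analysis

Section 3.1 treats training and Section 3.2 treats reconstruction. The roadmap is as follows. Gradient descent is an approximate race (Lemma 3.1). Every approximate race follows an ideal one (Lemma 3.2). The ideal race covers all features (Lemma 3.3). Assumptions 2.1 and 2.2 are in force unless stated otherwise.

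### 3.1 Training Phase

A kernel in the cone set of $v_k$ has $k$ as a largest coordinate (Chen & Liu, 2026, Definition 3.1). The next proposition therefore shows that many cones start empty.

**Proposition 3.1.** *With probability $1-e^{-\Omega(d)}$, at least $e^{-c_2}d/2$ indices are the largest initial coordinate of no kernel.*

To see how these features are learned, define, for $k\notin A$,
$$Q(A)=\hat{\mathbf E}\,\mathbf 1\{S\cap A=\emptyset\},\qquad p(k\mid A)=Q(A)-Q(A\cup\{k\}).$$
Both are nonincreasing in $A$ and vanish if $A$ contains a normal index. The parameters $T=d^L$, $J=O(\log d)$, $\gamma=d^{-O(1)}$ and $\delta=\gamma^6$ are fixed in Appendix D.

**Definition 3.1 (Races).** For each $g_{jk}>0$, kernel $j$ has a *particle* with *label* $k$. It starts at $a_{jk}=1/g_{jk}$ and moves left. A particle is *ahead* of another particle of the same kernel if its position is smaller. A kernel is *free* until it *fires* on a label. It then leaves the race, and that label becomes *covered*. Particles with covered labels do not move.

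- **Ideal race.** Take the first $J$ particles of a kernel among those starting at positions at most $1$, and discard everything after the first normal label. This is the kernel's *list*. Only list particles take part. An uncovered particle $k$ has speed $p(k\mid A)$, where $A$ is the set of labels ahead of it. At a meeting, the particle that started behind counts as ahead. The kernel fires on $k$ when particle $k$ reaches $0$.
- **$\delta$-race.** All particles take part, with continuous piecewise linear positions $\tilde y_k\ge-\delta$. The speed of an uncovered particle $k$ lies between
$$p\big(k\mid\{l\ne k:\tilde y_l<\tilde y_k+\delta\}\big)\quad\text{and}\quad p\big(k\mid\{l:\tilde y_l<\tilde y_k-\delta\}\big).\tag{2}$$
A kernel can fire on $k$ only if $\tilde y_k\le\delta$. The firing is *isolated* if every other particle, in every kernel that was free just before, has position greater than $\sqrt\delta$.

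**Remark 3.1 (Race Intuition).** A small coordinate $u=w_{jk}/\sigma_0$ obeys approximately $du/ds=\pi u^2$, where $\pi$ is the frequency with which the kernel selects feature $k$. Thus $1/u$ moves toward $0$ at speed $\pi$. The kernel selects $k$ when $k$ is present and all the labels ahead of it are absent.

**Lemma 3.1.** *W.h.p., gradient descent defines a $\delta$-race up to clock time $T$ or its first non-isolated firing, whichever comes first. Until then:*

1. *Free kernels have norm at most $\delta^6$.*
2. *A kernel that fired on $k$ at least $\delta$ clock units earlier is within $2\delta^6$ of $\mu v_k$.*
3. *Training patches containing uncovered features have residual norm $1+o(1)$.*

**Lemma 3.2.** *W.h.p., every $\delta$-race on $[0,T]$ has the same sequence of firing kernels and labels as the ideal race. Its firings are isolated, and corresponding firing times differ by at most $\gamma^2$.*

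**Lemma 3.3.** *W.h.p., the ideal race has covered all labels by time $d^\alpha/2$, and some label is uncovered at time $2d^{\alpha'}$.*

These lemmas give the main result.

**Theorem 1.** *With high probability over the training set and the initialization, there is an injection $k\mapsto j(k)$ from $[d]$ to $[C]$ with the following property. At every iteration with $d^\alpha\le s_t\le d^L$,*
$$\|w^t_{j(k)}-\mu v_k\|\le d^{-L}\quad\text{for all }k\in[d],\qquad \|w_j^t\|\le d^{-L}\quad\text{for all other }j .$$

**Remark 3.2 (Interpretation of Theorem 1).** With $\eta_t=\bar\eta$ and $\sigma_0=d^{-K}$, training takes $O(d^{K+\alpha})$ iterations. The conclusion persists over any prescribed polynomial horizon. By Proposition 3.1, a constant fraction of the features are learned by kernels that initially favored a different feature.

**Theorem 2.**

*(a) Every network with $C<d$ kernels has expected loss at least $b_-(d-C)/2-P\varepsilon^2$ on normal data.*

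*(b) Under Assumption 2.2, w.h.p. $R_N(w^t)\ge b_-/2$ at every iteration with $s_t\le d^{\alpha'}$.*

**Corollary 3.1.** *In the uniform model, Theorem 1 holds for every $\alpha>\alpha_*$ and Theorem 2(b) holds for every $0<\alpha'<\alpha_*$, where*
$$\alpha_*=\frac{\log(1/(1-\beta))}{c_2-1}.$$

### 3.2 Reconstruction Phase

Following Chen & Liu, an anomaly is a normal image with one patch replaced by $x_a$. It is *semantic* if $x_a$ contains a feature. For a *non-semantic* anomaly, $x_a$ is uniform on the unit sphere.

**Theorem 3.** *The following hold for all weights satisfying the conclusion of Theorem 1.*

*(a) Every normal image has loss $O(d^{1-2L})$.*

*(b) If $\|x_a\|=1$ and $\|x_a\|_\infty\le c_0/4$, the loss is at least $(1-\|x_a\|_\infty/c_0)^2-o(1)$.*

*(c) A semantic anomaly has loss $1+o(1)$ if $x_a$ repeats the feature of a remaining patch, and loss $o(1)$ otherwise.*

*In particular, for large $d$ the test $\ell>1/2$ raises no false alarms. It misses a non-semantic anomaly with probability at most $2d\,e^{-c_0^2d/32}$.*

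## 4 Conclusion

($A_1$) Kernels that lose their first choice are redirected by max pooling, and they learn the missing features.

($A_2$) The critical width is asymptotically $d$. In the uniform model, the clock time at width $c_2d$ has exponent $\alpha_*$.

($A_3$) A fixed threshold detects non-semantic anomalies and repeated features. It misses the other semantic anomalies.

## References

- Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. In *ICLR*, 2023.
- Y. Chen and W. Liu. Two-layer convolutional autoencoders trained on normal data provably detect unseen anomalies. In *ICLR*, 2026.
- R. Ge, Y. Ren, X. Wang, and M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. arXiv:2106.06573, 2021.
- D. E. Knuth. *Stable Marriage and Its Relation to Other Combinatorial Problems*. AMS, 1997.
- A. Makhzani and B. Frey. Winner-take-all autoencoders. arXiv:1409.2752, 2014.
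- T. V. Nguyen, R. K. W. Wong, and C. Hegde. Autoencoders learn generative linear models. arXiv:1806.00572, 2018.
- Y. Ren, E. Nichani, D. Wu, and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
- B. Şimşek, A. Bendjeddou, and D. Hsu. Learning Gaussian multi-index models with gradient flow: Time complexity and directional convergence. In *AISTATS*, 2025.
- D. Yarotsky, E. Golikov, and Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.

## A Related Works

### A.1 Autoencoders and RBAD

The closest work is Chen & Liu (2026), whose patch model builds on Allen-Zhu & Li (2023). Keeping one activation per channel is the spatial sparsity rule of Makhzani & Frey (2014). Nguyen et al. (2018) prove recovery for tied autoencoders initialized near the true dictionary. We know of no earlier recovery or detection guarantee from random initialization for the present model.

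### A.2 Feature learning

Şimşek et al. (2025) recover $k$ orthogonal directions under the correlation loss with order $k\log k$ neurons, by coupon collecting. Ge et al. (2021) analyze deflation in tensor decomposition. Ren et al. (2025) combine deflation with a greedy assignment of neurons to features, in polynomial time and with width of order $k\log k$. Yarotsky et al. (2026) show that gradient flow for a diagonal tensor converges to a greedy matching as the initialization vanishes.

The picture of sequential growth with one winner per feature comes from this literature. In those greedy procedures, each neuron–feature pair has a clock determined at initialization. With max pooling, the speeds change discontinuously and depend on earlier firings. Our main technical step is to show that timing errors nevertheless grow only polynomially (Lemma E.2). In Lemma 3.3, the use of deferred decisions and coupon collecting is adapted from the analysis of random stable matchings (Knuth, 1997).

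## B Limitations

Assumption 2.1 adds a condition on conditional frequencies to the model of Chen & Liu. It excludes very unequal frequencies and the sparse regime $P=o(d)$. The exponent $K$ is large and not optimized, so our initialization and noise are much smaller than the values they recommend. We do not treat $c_2=1$ or an infinite clock horizon. The results are asymptotic, and we report no experiments.

## C Terms and Notations

Iterations are denoted by $t$ and clock times by $s$. The indices $j$, $k$ and $q,r$ refer to kernels, labels and ranks in a list, respectively. We write $x\wedge y=\min\{x,y\}$. Tildes refer to a $\delta$-race. Implicit constants may depend on the constants fixed in Section 2.

## D Parameters Analysis

Choose $b\in(b_-/2,b_-)$ and $B\in(b_+,1)$ so close to $b_\pm$ that
$$\lambda:=\frac b{B(1-b)}>1,\qquad (c_2-1)\alpha'<\log\frac1{1-b},\qquad \log\frac1{1-B}<(c_2-1)\alpha .$$
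Put $\Lambda=B/(b(1-B))$, $T=d^L$ and $\gamma_0=d^{-4}$. Let $J$ be the least integer with $T(1-b)^J\le\gamma_0/4$, and let $\Theta=b^{-1}(1-B)^{-J}$.

Next set $\gamma=d^{-K_0}$, $\delta=\gamma^6$ and $K=72K_0$, so that $\sigma_0,\varepsilon\le\delta^{12}$. The symbol $\mathrm{poly}$ denotes a power of $d$ whose exponent **does not depend on $K_0$**. For example, $C,T,\Theta,1/\gamma_0\le\mathrm{poly}$. We take $K_0$ so large that $\gamma\cdot\mathrm{poly}=o(1)$ for each of the finitely many such factors below. An iterate does not depend on later step sizes, so we may assume that the clock reaches $T$.

**Training set.** By Hoeffding's inequality and a union bound, w.h.p. $Q(A)$ is within $N^{-1/3}$ of its mean for all auxiliary sets with $|A|\le J+1$. These means are at least $(1-B)^{J+1}\ge1/\mathrm{poly}$. Hence, for auxiliary $A$ and $k\notin A$ with $|A|\le J$,
$$bQ(A)\le p(k\mid A)\le BQ(A),\qquad (1-B)^{|A|}\le Q(A)\le(1-b)^{|A|}.\tag{D.1}$$
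In particular, $p(k\mid A)\ge1/\Theta$. Suppose also that $A\subset A'$, $|A'|\le J$ and $k'\notin A'$, with all indices auxiliary, and let $m=|A'\setminus A|\ge1$. Then
$$\lambda^m\le \frac{p(k\mid A)}{p(k'\mid A')}\le\Lambda^m.\tag{D.2}$$
We fix a training set with these properties.

**Initialization.** The density of $1/g_{jk}$ is at most $1$. Union bounds therefore give the following w.h.p.

- $d^{-3}\le|g_{jk}|\le\log d$ for all $j,k$.
- Starting positions within a kernel differ by at least $\gamma_0$.
- Each kernel has at least $J$ particles starting at positions at most $1$.

All statements about $\delta$-races are made on this event.

## E Complete Proofs

### E.1 From gradient descent to a race

**Proof of Proposition 3.1.** The indices of the largest coordinates are $C$ independent uniform elements of $[d]$. The number of missed indices has mean $(e^{-c_2}+o(1))d$. Changing one kernel changes this number by at most $1$. The bounded differences inequality gives the claim. □

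**Proof of Lemma 3.1.** Put $M=\delta^{-2}$, $\nu=\delta^6$ and $\omega=d\nu^2=o(\nu)$. Declare that kernel $j$ fires at the first iteration with $\max_kw_{jk}\ge\sigma_0M$, on a maximizing index $k$. From then on we call it the *owner* of $k$.

Let $\pi^t_{jk}$ be the fraction of training images in which $j$ selects a patch containing $v_k$. On $[s_t,s_{t+1})$, give particle $(j,k)$ the speed $\pi^t_{jk}$ if $k$ is uncovered, and speed $0$ otherwise.

We maintain the following by induction on $t$, as long as all firings are isolated.

- Each feature has at most one owner. An owner $w=fv_k+w^\perp$, with $w^\perp\perp v_k$, satisfies $0<f\le2$ and $e:=\|w^\perp\|\le\min\{\nu,f/4\}$.
- For a free kernel, $u=w/\sigma_0$ satisfies $|1/u_k-\tilde y_k|\le\delta/10$ and $u_k\ge d^{-3}/2$ for each particle. Its other coordinates are within $d^{-3}/2$ of their initial values. These bounds also hold at the firing iteration.

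The second item gives $\|w\|\le\sqrt d\,\sigma_0M\le\nu$ for free kernels.

*Step 1: residuals.* An owner selects its own feature whenever that feature is present. On a patch whose feature it does not own, any kernel has pre-activation $O(\nu)$ and contributes $O(\nu^2)$. So a patch $x$ containing $v_k$ has
$$\Delta=v_k+O(\omega)\ \text{ if $k$ is uncovered},\qquad \Delta=v_k-\sigma(\xi)w+O(\omega)\ \text{ if $w$ owns $k$},$$
where $\xi=\langle w,x\rangle=f(1+O(\varepsilon))$. This proves item 3. In both cases
$$\Delta=\chi v_k+O(\nu),\tag{E.1}$$
with $\chi=1$ and $\chi=1-f\sigma(\xi)=O(1)$, respectively.

*Step 2: owners.* We use $\sigma(\xi)=O(\xi^2)$ and $\sigma'(\xi)=O(|\xi|)$. On an image containing $v_k$, we have $\langle\Delta,w\rangle=f\chi+O(f\omega)$, so
$$G=\chi\big(\sigma(\xi)+f\sigma'(\xi)\big)v_k-\sigma(\xi)^2w^\perp+O(f^2\omega).$$
On any other image, both the selected pre-activation and $\langle\Delta,w\rangle$ are $O(e+f\nu)$, by (E.1). There $G=O(e^2+f^2\omega)$. Writing $+$ for the next iterate, we obtain
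$$\begin{aligned}f^+&=f+2\eta_t\hat{\mathbf E}\big[\mathbf 1_{k\in S}\,\chi(\sigma(\xi)+f\sigma'(\xi))\big]+O(\eta_t(e^2+f^2\omega)),\\ e^+&\le\big(1-2\eta_t\hat{\mathbf E}[\mathbf 1_{k\in S}\,\sigma(\xi)^2]\big)e+O(\eta_t(e^2+f^2\omega)).\end{aligned}$$

At an isolated firing, $f_0\in[\sigma_0M,2\sigma_0M]$ and $e_0\le2\sigma_0\sqrt{d/\delta}$. Thus $e_0=o(f_0)$ and $e_0=o(\nu)$.

First suppose $f\le1/2$, and assume inductively that $e\le2e_0+\nu f$. Here $\chi\ge1/2$ and $\sigma(\xi)\ge\xi^2/2$, so $f^+-f\asymp\eta_tf^2$ and $f^+\le2f$. It follows that
$$e^+-e\le O(e_0^2/f^2+\omega)(f^+-f).$$
Summing gives $e\le e_0+O(e_0^2/f_0+\omega f)$. This closes the induction and shows $e=o(\nu)$ and $e=o(f)$. Since $1/f$ decreases by $\Omega(\eta_t)$ per step, this phase lasts $O(1/M)$ clock units.

Next suppose $f\in[1/2,2]$. Then $\xi>c_0$, and
$$f^+=f+2\eta_t\,p(k\mid\emptyset)(2f-\kappa)(f+\mu-\kappa)(\mu-f)+O(\eta_t\omega).$$
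For small $\bar\eta$, the value $f^+$ is a convex combination of $f$ and $\mu+O(\omega)$. Moreover, for a constant $c>0$,
$$|f^+-\mu|\le(1-c\eta_t)|f-\mu|+O(\eta_t\omega),\qquad e^+\le(1-c\eta_t)e+O(\eta_t\omega).$$
So the owner bounds persist. After a *transition* of clock length $O(1/M+\sigma_0\log(1/\nu))=O(\delta^2)$ from the firing, we have $|f-\mu|\le\nu$ and $\chi=O(\nu)$. This proves item 2.

*Step 3: free kernels.* These operate below the threshold $c_0$. If the selected patch contains $v_k$, then (E.1) gives
$$G=\tfrac3{2c_0}\chi\,(w_k)_+^2v_k+O(\nu\|w\|^2).$$
With $h=s_{t+1}-s_t=O(\delta^{12})$, it follows that
$$u_k^+=u_k+h\pi'_k(u_k)_+^2+O(hd\delta^2).$$
Here $\pi_k'=\pi^t_{jk}$ before $k$ is covered, $\pi'_k=O(1)$ during the transition of its owner, and $\pi'_k=O(\nu)$ afterwards.

Negative coordinates therefore move by $O(Td\delta^2)$ in total. For a particle, the relative change in one step is $O(\delta^2)$, and
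$$1/u_k^+=1/u_k-h\pi_k'+O(hd^7\delta^2).$$
Summing gives $|1/u_k-\tilde y_k|=O(Td^7\delta^2)\le\delta/10$. Since $\tilde y_k\le d^3$ and $u_k$ stays positive, we also get $u_k\ge d^{-3}/2$. Hence $\tilde y_k\ge-\delta$ throughout, and $\tilde y_k\le\delta$ at a firing on $k$. After an isolated firing on $k$, all other particles labelled $k$ rest above $\sqrt\delta$, so $k$ gets no second owner.

It remains to check (2). If $\tilde y_l\le\tilde y_k-\delta$ at some time during a step, then at the start of that step
$$u_l-u_k\ge\delta d^{-6}/8>2\varepsilon\|u\|.$$
So a patch containing $v_l$ beats a patch containing $v_k$. Likewise, every particle beats every negative coordinate. These comparisons give both bounds in (2). □

### E.2 The motion of one list

Number the auxiliary particles of a list by $1,\dots,m$, with labels $k_r$ and starting positions $a_1<\dots<a_m$. The list may end with a normal particle, with label $n$ and starting position $a$. If it does not, all statements about that particle are omitted.

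**Lemma E.1.** *Consider a $\delta$-race on $[0,T]$.*

*(a) Particles outside the list stay at least $\gamma_0/2$ behind every starting position in the list.*

*(b) If $q<r$, then particle $r$ is at least $a_r-a_q$ behind particle $q$ while $k_q$ is uncovered. This also holds in the ideal race.*

*Proof.* (a) As long as the claim holds, such a particle is more than $\delta$ behind a normal particle or behind $J$ auxiliary ones. Its speed is then at most $(1-b)^J$, so it travels at most $\gamma_0/4$.

(b) Suppose the gap exceeds $2\delta$, and let $A=\{l\ne k_q:\tilde y_l<\tilde y_q+\delta\}$. By (2), particle $q$ has speed at least $p(k_q\mid A)$, and particle $r$ has speed at most $p(k_r\mid A\cup\{k_q\})$. The second quantity is no larger than the first. This follows from (D.2), unless $A$ contains a normal label, in which case both vanish. So the gap cannot shrink. The ideal case is the same. □

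By (a), particles outside the list neither fire nor affect the list, and we ignore them from now on. In the ideal race, an auxiliary particle can pass only covered particles, and everything behind a normal particle is at rest. A particle that has been passed therefore never moves again. So there are finitely many changes of speed, and the ideal race is well defined. Simultaneous firings may be ordered arbitrarily, since Lemma E.3 excludes them.

An *environment* is a vector $\tau\in(0,\infty]^d$ of covering times. The *ideal motion* of a list in $\tau$ follows the ideal speed rule and continues past $0$ without firing. The *ghosts* $\bar y_r(s)$ are the ideal motion with the normal particle removed.

Let $Y_a(s)$ start at $a$ and move left, without ever being stopped, at speed
$$Q(\{k_r:\bar y_r(s)<Y_a(s)\}).$$
Let $o_r(a)\in(0,\infty]$ be the time at which it meets ghost $r$. We use three facts.

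- **(N1)** A ghost at or behind $Y_a$ is no faster than $Y_a$, so it never gets ahead again. Indeed, $p(k\mid A')\le Q(A)$ whenever $A\subseteq A'$.
- **(N2)** If $a'>a$, then $Y_{a'}(s)-Y_a(s)\ge a'-a$, because the rear trajectory is never the faster one. In particular, $o_r$ is nondecreasing.
- **(N3)** In the ideal motion, the normal particle is at $Y_a(s\wedge\tau_n)$. Particle $r$ follows its ghost, except that it stops at time $o_r(a)$ if $o_r(a)\le\tau_n$. This holds because a speed depends only on the particles ahead.

For $y\in\prod_r(-\infty,a_r)$, define
$$\theta_r(\xi)=\frac1{p(k_r\mid\{k_q:q<r,\ y_q<\xi\})}\in[1,\Theta],\qquad \Phi_r(y)=\int_{y_r}^{a_r}\theta_r(\xi)\,d\xi .$$
The map $\Phi$ is a triangular, piecewise affine homeomorphism onto $(0,\infty)^m$. Let $Z$ be its inverse. The function $Z_r$ depends only on its first $r$ arguments and is decreasing in the $r$-th.

By Lemma E.1(b), when ghost $r$ moves through $\xi$ before time $s$, the ghosts ahead of it are exactly those $q<r$ with $\bar y_q(s)<\xi$. Thus $\Phi_r(\bar y(s))$ is its travel time, and
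$$\bar y(s)=Z(s\wedge\tau_{k_1},\dots,s\wedge\tau_{k_m}).\tag{E.2}$$

Finally, let $F_r(\tau_1,\dots,\tau_{r-1})=\int_0^{a_r}\theta_r$, computed with $y_q=Z_q(\tau_1,\dots,\tau_q)$. This is the time at which ghost $r$ reaches $0$, given the covering times of its predecessors. The next lemma shows that $F_r$ is a contraction in a suitable metric.

**Lemma E.2.** *There is a constant $H>1$, depending only on $b$ and $B$, such that the following holds with $\psi(s)=s^{1-H}/(H-1)$. If $\tau,\tau'\in(0,\infty)^m$ and $\max_q|\psi(\tau_q)-\psi(\tau'_q)|\le\zeta$, then*
$$|\psi(F_r(\tau))-\psi(F_r(\tau'))|\le\zeta/2,\qquad |Z_r(\tau)-Z_r(\tau')|\le2\zeta\max\{\tau_r,\tau_r'\}^H .$$

*Proof.* The maps are continuous and piecewise affine. It suffices to bound their derivatives at points where the coordinates of $y=Z(\tau)$ are distinct and nonzero.

Let $I=\{q<r:y_q>y_r\}$ and $h_q=\theta_q(y_q)|dy_q|$. Differentiating $\tau_r=\Phi_r(y)$ gives
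$$\big|d\tau_r+\theta_r(y_r)\,dy_r\big|\le\sum_{q\in I}\frac{\theta_r(y_q+)}{\theta_q(y_q)}\,h_q .\tag{E.3}$$
For $\xi>y_q$, put $m_q(\xi)=\#\{q':q\le q'<r,\ y_{q'}<\xi\}\ge1$. By (D.2),
$$\lambda^{m_q(\xi)}\le\theta_r(\xi)/\theta_q(\xi)\le\Lambda^{m_q(\xi)} .$$
For $q\in I$, integrating the lower bound over $(y_q,a_q)$ gives $\tau_r\ge\lambda^{m_q(y_q+)}\tau_q$. Hence $\tau_q\le\tau_r/\lambda$. The coefficient in (E.3) is at most $(\tau_r/\tau_q)^{H_0}$, where $H_0=\log\Lambda/\log\lambda$.

For fixed $\xi$, the integers $m_q(\xi)$ with $y_q<\xi$ are distinct. Therefore
$$\sum_{q\in I}\tau_q\le\int_{y_r}^{a_r}\sum_{q<r:\,y_q<\xi}\theta_q(\xi)\,d\xi\le\frac{\tau_r}{\lambda-1}.$$
For a large enough constant $H$, these bounds give
$$\sum_{q\in I}(\tau_r/\tau_q)^{H_0}\tau_q^H\le\frac{\lambda^{-(H-H_0-1)}}{\lambda-1}\,\tau_r^H\le\tfrac14\tau_r^H .$$

Now suppose $|d\tau_q|\le\tau_q^H$ for all $q$. Induction in (E.3) yields $|dy_r|\le h_r\le2\tau_r^H$. Applying (E.3) with $y_r$ held at $0$, so that $\tau_r=F_r$, yields $|dF_r|\le F_r^H/2$. Since $|\psi'(s)|=s^{-H}$, integrating along a segment in $\psi$-coordinates proves the lemma. □

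### E.3 Stability of the race

Let $\tau^{j,i}$ record the first $i$ firings, up to time $T$, of the ideal race run without kernel $j$. Its other entries are $\infty$. This environment is independent of $g_j$. The races with and without $j$ agree until $j$ fires.

**Lemma E.3.** *W.h.p., the following hold for every kernel $j$, every environment $\tau=\tau^{j,i}$ and every ghost $r$. Write $o_r=o_r(a)$ and $o_r^\pm=o_r(a\pm\gamma^4)$.*

- ***(G1)*** *$o_r^+\wedge2T-o_r^-\wedge2T\le\gamma^3$.*
- ***(G2)*** *If $\tau_n<\infty$, then $|o_r-\tau_n|>\gamma$.*

*Moreover, at each ideal firing up to time $T$, every other list particle of the kernels that were free just before has position greater than $\gamma$.*

*Proof.* We prove two further properties along with (G1) and (G2).

- **(G3)** If $s\le T$ is a firing time of the race without $j$, then neither $\bar y_r(s)$ nor $Y_a(s\wedge\tau_n)$ lies in $[0,\gamma]$.
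- **(G4)** If ghost $r$ first reaches $\gamma$ at time $s$, then $Y_a(s)\notin[0,2\Theta\gamma]$.

Fix a label, and condition on all initial coordinates except the coordinate of $g_j$ with that label. The starting positions that put this particle in the list split into at most $J$ intervals. On each interval its predecessors are fixed.

If the particle is ghost $r$, then $\bar y_r(s)$ has slope at least $1$ as a function of $a_r$, by (E.2) and the monotonicity of $\theta_r$. If it is normal, (N2) gives the same bound for $Y_a(s)$. A failure of (G2) implies $|Y_a(\tau_n)-\bar y_r(\tau_n)|\le\gamma$. So each instance of (G2)–(G4) fails on a set of starting positions of measure at most $2\Theta\gamma$.

By monotonicity, the left side of (G1) has integral at most $4T\gamma^4$ over $a$. It therefore exceeds $\gamma^3$ on a set of measure at most $4T\gamma$. Starting positions have density at most $1$, so the total failure probability is $\gamma\cdot\mathrm{poly}=o(1)$.

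Now consider an ideal firing at time $s$. In any other free kernel, the foremost particle is normal or coincides with its ghost. By (G3), its position exceeds $\gamma$.

Suppose the firing kernel has a second particle in $[0,\gamma]$. That particle is uncovered, since otherwise it would contradict the previous paragraph at its covering time. By Lemma E.1(b), one of the two particles is normal. Let $r$ be the auxiliary one, and let $s'$ be the time at which it reached $\gamma$. It moves at speed at least $1/\Theta$ until time $s''=s\wedge o_r$, so $s''-s'\le\Theta\gamma$. Since $Y_a(s'')\in[0,\gamma]$, we get $Y_a(s')\in[0,2\Theta\gamma]$. This contradicts (G4). □

In a $\delta$-race, write $\tilde Y$ for the position of the normal particle and $\tilde\tau$ for the covering times. Call particle $r$ *clear up to $s$* if $\tilde Y\ge\tilde y_r+\delta$ throughout $[0,s\wedge\tilde\tau_{k_r}]$.

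**Lemma E.4.** *Suppose kernel $j$ is free before time $s^*\le T$ in a $\delta$-race, and let $\tilde\tau$ record the firings before $s^*$. Suppose $\tau=\tau^{j,i}$ satisfies (G1) and (G2), has the same covered labels as $\tilde\tau$, and on these labels*
$$|\tilde\tau_k-\tau_k|\le\gamma^2,\qquad |\psi(\tilde\tau_k)-\psi(\tau_k)|\le\gamma^5\ \text{ if $k$ is auxiliary}.\tag{E.4}$$
*Then the following hold for $s\le s^*$.*

*(a) Every list particle is within $2\gamma^2$ of its ideal position in $\tau$. If its label has $\tau_k=\infty$, it is within $2J\gamma^3$.*

*(b) If the normal particle has not passed particle $r$ by time $s+\gamma/2$ in the ideal motion, then $r$ is clear up to $s$.*

*Proof. Step 1: travel times.* We claim that
$$\Phi_r(\tilde y(s))-s\wedge\tilde\tau_{k_r}\le2J\Theta\delta,\tag{E.5}$$
and that the same bound holds in absolute value if $r$ is clear up to $s$.

Call a position exceptional if it is within $\delta$ of some $\tilde y_q(s)$ with $q<r$. These positions have measure at most $2J\delta$. While $r$ is uncovered, each predecessor is either $\gamma_0$ ahead or at rest at $\tilde y_q(s)$, and each later auxiliary particle is $\gamma_0$ behind.

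At a non-exceptional position $\xi$, the speed of $r$ is therefore at most $1/\theta_r(\xi)$, with equality if $r$ is clear. Exceptional positions contribute at most $2J\Theta\delta$ to $\Phi_r$. A clear particle has speed at least $1/\Theta$, so it spends time at most $2J\Theta\delta$ in them. This proves the claim.

*Step 2: auxiliary positions.* We claim that
$$\tilde y_r(s)\ge\bar y_r(s)-\gamma^5\,\mathrm{poly},\qquad\text{and}\qquad|\tilde y_r(s)-\bar y_r(s)|\le\gamma^5\,\mathrm{poly}\ \text{ if $r$ is clear up to $s$}.\tag{E.6}$$
Let $s'$ be the minimum of $s$, $\tilde\tau_{k_r}$, and the first time at which $\tilde Y\le\tilde y_r-2\delta$. Particle $r$ is at rest on $[s',s]$. By Lemma E.1(b), all its predecessors are clear up to $s'$.

If $s'\le\gamma_0/2$, the two motions coincide up to $s'$. Otherwise all the times $s'\wedge\tilde\tau_{k_q}$ lie in $[\gamma_0/2,T]$, since no firing precedes $1/\log d-\delta$. Apply (E.5) at $s'$. Together with (E.2), (E.4), Lemma E.2 and the monotonicity of $Z_r$, it gives
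$$\tilde y_r(s')\ge\bar y_r(s')-\gamma^5\,\mathrm{poly}.$$
Since $\bar y_r(s')\ge\bar y_r(s)$, the first bound follows.

If $r$ is clear, the estimate at $s'$ is two-sided and $s'=s\wedge\tilde\tau_{k_r}$. By (E.4), the ghost moves at most $\gamma^5\,\mathrm{poly}$ on $[s',s]$. This proves the second bound.

*Step 3: the normal position.* Put $Y^\pm=Y_{a\pm\gamma^4}$. We claim that
$$Y^-+\gamma^4\le\tilde Y\le Y^+-\gamma^4\quad\text{on }[0,s^*\wedge\tilde\tau_n].\tag{E.7}$$
Equality holds at time $0$. It suffices to show that neither gap shrinks as long as both have been at least $\gamma^4/2$.

By (N1), a ghost $r$ strictly ahead of $Y^-$ has always been ahead of it. While $r$ is clear, (E.6) gives $\tilde y_r\le\tilde Y-\gamma^4/4$. By continuity, $r$ stays clear and stays more than $\delta$ ahead of $\tilde Y$. So $\tilde Y$ is no faster than $Y^-$.

Conversely, if $\tilde y_r<\tilde Y+\delta$, the first part of (E.6) gives $\bar y_r<Y^+$. So $\tilde Y$ is no slower than $Y^+$. This proves (E.7).

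The speeds of $Y^\pm$ differ only during the intervals $[o_r^-,o_r^+)$. By (G1), $Y^+-Y^-\le2\gamma^4+J\gamma^3$ on $[0,T]$. Together with (E.4), this proves (a) for the normal particle. The argument also shows that $r$ is clear up to $s$ whenever $s\wedge\tilde\tau_n<o_r^-$, because the normal particle rests after $\tilde\tau_n$.

*Step 4: passing.* If $o_r>\tau_n$, then (G1), (G2) and (E.4) give $o_r^->\tilde\tau_n$. So $r$ is always clear, and both conclusions hold for it.

Suppose instead that $o_r\le\tau_n$. Particle $r$ is clear before $o_r^-$, which together with (G1) proves (b). If $o_r^->s^*$, then (E.6) also proves (a).

If $o_r^-\le s^*$, then $o_r^+\le o_r^-+\gamma^3<\tilde\tau_n$. Should time $o_r^+$ be reached, (E.6) and (E.7) give
$$\tilde Y\le\bar y_r-\gamma^4<\tilde y_r-\delta$$
at that time, so particle $r$ never moves again. The ideal particle stops at $o_r$. Both therefore move at most $\gamma^3$ after $o_r^-$, which proves (a). □

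**Proof of Lemma 3.2.** We work on the events of Lemmas E.3 and 3.3. The proof of Lemma 3.3, given below, concerns only the ideal race.

We show by induction that the first $i$ firings agree, are isolated, and satisfy (E.4). Suppose this holds for some $i<d$, and let $\tau$ record the first $i$ ideal firings. Then $\tau=\tau^{j,i}$ for every kernel that is still free. Let $s$ and $\tilde s$ be the next firing times of the ideal race and of the $\delta$-race, with $\tilde s=\infty$ if there is none. Lemma E.4 applies up to time $\tilde s\wedge(s+\gamma/2)$.

Call the particle that fires at time $s$ the *winner*. By Lemma E.3, all other ideal positions exceed $\gamma/2$ up to time $s+\gamma/2$. Their counterparts in the $\delta$-race exceed $\gamma/4>\sqrt\delta$.

On $[s-\gamma/2,s+\gamma/2]$, the winner leads its list and has ideal speed at least $b$. Its ideal position is thus at least $b\gamma^2$ before $s-\gamma^2$, and at most $-b\gamma^2$ at $s+\gamma^2$. Its position error is at most $2J\gamma^3=o(\gamma^2)$. In a $\delta$-race, no particle fires above $\delta$ or moves below $-\delta$. Hence $|\tilde s-s|\le\gamma^2$, the same particle fires, and the firing is isolated.

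Suppose the winner is auxiliary, of rank $r$. Its predecessors are already covered, by Lemma E.1(b), so $s=F_r(\tau_{k_1},\dots,\tau_{k_{r-1}})$. The ideal normal particle cannot pass it before time $s+\gamma$. By Lemma E.4(b), the winner is clear up to $\tilde s$, and so are its predecessors. Now (E.5) and $|\tilde y_r(\tilde s)|\le\delta$ give
$$\tilde s=F_r(\tau')+O(J\Theta\delta),\qquad \tau_q':=\Phi_q(\tilde y(\tilde s))=\tilde\tau_{k_q}+O(J\Theta\delta).$$
By Lemma E.2,
$$|\psi(\tilde s)-\psi(s)|\le\gamma^5/2+\delta\cdot\mathrm{poly}\le\gamma^5 .$$
This closes the induction. Each step used the $\delta$-race only up to its next firing, so the argument also applies to a race defined only up to its first non-isolated firing. After $d$ firings, all remaining particles rest above $\sqrt\delta$, and no further firing occurs. □

### E.4 Covering the features

**Proof of Lemma 3.3.** Call a kernel *ordinary* if its list consists of $J$ auxiliary particles. A kernel fails to be ordinary with probability at most $2J/d+e^{-\Omega(d)}$. So w.h.p. at most $\log^2d$ kernels are not ordinary.

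*Step 1: auxiliary features.* Condition on the sorted coordinates of every kernel, on which kernels are ordinary, and on the full vectors of the others. The label sequences of the ordinary lists are then independent uniform samples without replacement from the auxiliary labels.

In an ordinary kernel, only the first uncovered particle can fire, and its motion does not depend on later labels. We can therefore *draw* the labels of a list one at a time. A free kernel draws its next label when all its previous labels are covered.

Fix $J_0\le J$ and put $s(J_0)=b^{-1}(1-B)^{-J_0}$. Call a draw *early* if its rank is at most $J_0$. By (D.1), an uncovered particle of such a rank reaches $0$ before time $s(J_0)$. This has two consequences.

- A label drawn early by time $s(J_0)$ is covered by that time, since its kernel cannot fire on anything else in the meantime.
- Every ordinary kernel that is still free at time $s(J_0)$ has made $J_0$ early draws.

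At most $d$ kernels ever fire, so at least $(C-d-\log^2d)J_0$ early draws occur by time $s(J_0)$. Until a given auxiliary label has been drawn early, each early draw equals it with conditional probability at least $1/d$. Hence
$$\mathbf P[\,k\text{ is uncovered at time }s(J_0)\,]\le\exp\big(-(c_2-1-o(1))J_0\big).\tag{E.8}$$
Take $J_0=\lceil(1+\epsilon)\log d/(c_2-1)\rceil$, with $\epsilon>0$ so small that $s(J_0)\le d^\alpha/2$. The definition of $J$ gives $J_0\le J$. A union bound now covers all auxiliary labels.

*Step 2: normal features.* We drop the conditioning and treat label $1$. Label $2$ is symmetric. Consider the modified race in which every $g_{j1}$ is replaced by $-1$.

The two races have the same firings until label $1$ is covered. To see this, note that only lists ending in label $1$ change, and any new particles start behind its position $a$. As in (N1), no particle at or behind $Y_a$ can get ahead of it. The particles strictly ahead of $Y_a$ move identically in both races. So, until $Y_a$ reaches $0$, the kernel fires in one race exactly when it fires in the other.

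Choose $\xi$ with $\mathbf P[g_{j1}>\xi]=J_0/(2d)$. Call kernel $j$ *suitable* if $g_{j2}\le\xi$ and fewer than $J_0$ of its auxiliary coordinates exceed $\xi$. By Chebyshev's inequality, this has probability $1-o(1)$. So w.h.p. $\Omega(d)$ suitable kernels are free at time $s(J_0)$ in the modified race.

This set of kernels is independent of $(g_{j1})_j$. With probability $1-e^{-\Omega(J_0)}$, one of them has $g_{j1}>\xi$. In the original race, its particle $1$ belongs to the list and has speed at least $(1-B)^{J_0}$. If label $1$ were uncovered at time $s(J_0)$, this kernel would still be free although its particle had reached $0$. This is impossible.

*Step 3: the lower bound.* Fix a small $\epsilon>0$, and now choose $\xi$ with $\mathbf P[g_{j1}>\xi]=\log^2d/d$. By a Chernoff bound, w.h.p. every list starts inside $(0,1/\xi]$. On that interval, the density of $1/g_{jk}$ is $O(\log^4d/d)$.

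Let $m=\lceil2/\epsilon\rceil+1$. The probability that some kernel has $m$ starting positions in a subinterval of length $d^{-\epsilon}$ is at most
$$C\cdot O(\log^4d)^m\,d^{-\epsilon(m-1)}=o(1).$$
Outside this event, an auxiliary particle of rank $r\ge m$ must travel a distance $d^{-\epsilon}$ with at least $r-m$ particles ahead of it. Its speed there is at most $(1-b)^{r-m}$. So, for fixed $u>0$, an ordinary kernel firing by time $2d^u$ does so at rank at most
$$r(u)=\frac{(u+2\epsilon)\log d}{\log(1/(1-b))}.$$

Apply (E.8) with $J_0=\lceil\sqrt{\log d}\,\rceil$. By Markov's inequality, w.h.p. $d-o(d)$ kernels have fired by time $d^\epsilon$. The total number of draws of rank at most $r(\alpha')$ is therefore at most
$$d\,r(\epsilon)+(C-d+o(d))\,r(\alpha')\le(1-\epsilon)d\log d,$$
provided $\epsilon$ is small enough.

When $i$ auxiliary labels have not yet appeared among these draws, the next such draw is new with conditional probability at most $i/(d-2-J)$. The number of draws needed to leave at most $\log^2d$ labels unseen thus stochastically dominates a sum of independent geometric variables with these parameters, over $\log^2d<i\le d/2$. This sum has mean $(1-o(1))d\log d$ and variance $O(d^2)$.

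So w.h.p. more than $\log^2d$ labels are never drawn at rank at most $r(\alpha')$. No ordinary kernel covers them by time $2d^{\alpha'}$, and the other kernels cover at most $\log^2d$ labels. □

### E.5 Proofs of the theorems

**Proof of Theorem 1.** By Lemmas 3.1 and 3.2, gradient descent has no non-isolated firing up to time $T$, and it follows the ideal race. By Lemma 3.3, each feature $k$ has a unique owner $j(k)$ by time $d^\alpha/2+\gamma^2$. Items 1 and 2 of Lemma 3.1 give the bounds, since $2\delta^6\le d^{-L}$. □

**Proof of Theorem 2 and Corollary 3.1.** (a) Let $\Pi$ be the projection onto the orthogonal complement of the span of the kernels. Every reconstruction lies in that span. So a patch containing $v_k$ has
$$\|\Delta\|^2\ge\|\Pi x\|^2\ge\tfrac12\|\Pi v_k\|^2-\varepsilon^2 .$$
Each feature appears with probability at least $b_-$, and $\sum_k\|\Pi v_k\|^2\ge d-C$. Summing proves (a).

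(b) By Lemmas 3.2 and 3.3, some feature is uncovered up to time $d^{\alpha'}$. It appears in a fraction at least $b>b_-/2$ of the training images. Item 3 of Lemma 3.1 finishes the proof.

The corollary follows by taking $b_\pm$ close to $\beta$. □

**Proof of Theorem 3.** Suppose first that every patch contains a feature. If $v_k$ is present, kernel $j(k)$ selects exactly one patch containing it and contributes
$$\sigma(\mu)\mu v_k+O(d^{-L})=v_k+O(d^{-L}).$$
Every other kernel contributes $O(d^{-2L})$ to a patch containing $v_k$. The selected patch thus has residual $O(d^{-L})$, while a second patch containing $v_k$ has residual $v_k+O(d^{-L})$. This proves (a) and (c).

For (b), kernel $j(k)$ has pre-activation $\mu x_{a,k}+O(d^{-L})<c_0$ on $x_a$. Whichever kernels select $x_a$, its reconstruction has norm at most
$$\frac{\mu^3}{2c_0}\Big(\sum_kx_{a,k}^4\Big)^{1/2}+O(d^{1-L})\le\frac{\|x_a\|_\infty}{c_0}+o(1).$$
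This proves (b), and the resulting loss is at least $9/16-o(1)$.

Finally, a uniform unit vector satisfies the spherical cap bound $\mathbf P[|x_{a,k}|>\xi]\le2e^{-d\xi^2/2}$. Taking $\xi=c_0/4$ and a union bound over $k$ gives the stated miss probability. □
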